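# Complexity analysis of learning with sums of three Kronecker products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel matrices on a product design are often short sums of Kronecker products. They arise in multi-output Gaussian processes, natural gradient methods and neural operators. With factors of order $n$, a sum of two terms can be inverted in about $n^3$ operations, and it has been open whether anything similar holds for three terms. We show that three terms are universal. Every linear system with $s$ nonzero coefficients is encoded, together with its determinant, in a matrix $A_1\otimes B_1+A_2\otimes B_2+I$ whose positive semidefinite factors have order $s^{1/2+o(1)}$. Hence a solver of cost $n^{4-\delta}$ would solve all sparse linear systems in subquadratic time, and a log-determinant algorithm of that cost would refute the $k$-cycle hypothesis. This holds even for one Kronecker product with heteroscedastic noise or missing observations. We also solve both problems in $O(n^{4.251})$ arithmetic operations. The upper bound matches the conditional lower bounds if the matrix multiplication exponent is $2$.

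## 1. Introduction

Many learning problems come with data on a grid, such as inputs against tasks, locations against times, or input functions against query points. A kernel method on an $n\times n$ grid works with a matrix of order $n^2$, and Gaussian elimination on it costs $n^6$. Kronecker structure is the standard way to avoid this cost.

Methods that use this structure fall into two groups. Direct methods diagonalize the factors. Two positive definite matrices can be diagonalized simultaneously, so these methods handle a sum of two Kronecker products in about $n^3$ operations. This is the basis of exact multi-task Gaussian process inference [1] and of exact damping in K-FAC [2], and it is still being extended under additional structure [3]. Iterative methods use only fast matrix-vector products. They allow more terms and missing observations [4], but their iteration count grows with the condition number.

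Three terms appear in very simple models. The linear model of coregionalization [5] with two latent kernels and observation noise is one example. Another comes from operator learning. Xu, Li and Huang [6] showed that the neural tangent kernel of a shallow branch–trunk network is a sum of two Kronecker products, one for each group of weights. Ridge regularization or damping adds a third.

The lack of a direct method for longer sums is an obstacle in natural gradient optimization [7], and the corresponding matrix equations are a recognized open direction in numerical linear algebra [8]. Let $\omega<2.372$ be the matrix multiplication exponent. To our knowledge, the best bounds without a polynomial dependence on the condition number are $n^{2\omega+o(1)}$ by elimination and $n^{2+\omega+o(1)}$ by conjugate gradients in exact arithmetic. We know of no hardness result beyond that of a dense system of order $n$. The closest results concern other matrix classes. Kyng and Zhang [9] reduced general linear systems to several generalizations of graph Laplacians, and Musco et al. [10] reduced triangle detection to accurate log-determinants.

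In this paper we show that, under two hardness hypotheses, the third term raises the exponent to at least $4$. In [6], a model is given and its Gram matrix splits into Kronecker terms. Here, we design three groups of residuals whose Gram matrix simulates a given sparse system. As in [6], we bound the least eigenvalue of an ideal Gram matrix and then show that the actual one stays close to it. Large scale factors take the place of large width.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm. Spaces of matrices carry the Frobenius norm $\|\cdot\|_F$, and $^*$ denotes the adjoint. Matrices are vectorized by rows. The symbol $U^{O(1)}$ denotes a quantity bounded by $U^C$ for a universal constant $C$. The exponent of a matrix product with dimensions $n,n,n^2$, in any order, is $\omega_2$. We have $3\le\omega_2\le\omega+1$, and $\omega<2.372$ and $\omega_2<3.251$ by [11].

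## 2. Preliminaries

The Gram matrix of the linear map $X\mapsto FXG$ is $F^TF\otimes GG^T$. We study
$$K=A_1\otimes B_1+A_2\otimes B_2+I,\tag{1}$$
where $A_i\in\mathbb R^{n_1\times n_1}$ and $B_i\in\mathbb R^{n_2\times n_2}$ are positive semidefinite and $n_1,n_2\le n$.

Gaussian process prediction requires $K^{-1}y$, and the marginal likelihood also requires $\log\det K$. Suppose all input entries are multiples of $1/U$ of absolute value at most $U$. We consider two problems.

- **Solve:** return $x$ with $\|x-K^{-1}y\|\le\|y\|/U$.
- **LogDet:** return $\log\det K$ up to an additive error $1/U$.

A problem *has exponent* $\tau$ if a randomized algorithm solves it with probability $2/3$ at cost $n^\tau(\log U)^{O(1)}$. Our reductions work whether cost counts bit operations or arithmetic operations. The following hypotheses are read in the same cost model.

**Hypothesis 1 (sparse linear systems).** Let $M$ be an invertible integer matrix with at most $s$ nonzero entries and $\|M\|,\|M^{-1}\|\le U$. Let $c$ be an integer vector with entries bounded by $U$. For no $\delta>0$ can one always compute $M^{-1}c$ to error $\|c\|/U$ at cost $s^{2-\delta}(\log U)^{O(1)}$.

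Assumptions of this kind are used in [9, 12]. In terms of $s$, the best known costs are $O(s^2)$ arithmetic operations, by conjugate gradients, and about $s^{2.28}$ bit operations [13, 14].

**Hypothesis 2 ($k$-cycle, see [15]).** For every $\delta>0$ there is a $k$ such that directed cycles of length $k$ cannot be detected in graphs with $m$ edges at cost $O(m^{2-\delta})$.

## 3. Lower Bound Analysis

In this section, $M\in\mathbb Z^{N\times N}$ is invertible with at most $s$ nonzero entries, where $s\ge2$. In particular $N\le s$. We fix a power of two $U\ge s$ with $\|M\|,\|M^{-1}\|\le U$. We also fix powers of two $a\ge b$ with $4s\le ab\le16s$.

Writing row and column indices in binary identifies the cells of an $a\times b$ matrix with $\{0,1\}^h$, where $h=\log_2(ab)$. Let $S$ be the operator on $\mathbb R^{a\times b}$ that acts as $I-M$ on the first $N$ cells and as zero on the others.

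A *butterfly factor* is an operator $D+\Pi D'$, where $D,D'$ are diagonal and $\Pi$ permutes the cells by flipping one fixed bit. Butterfly factorizations of sparse matrices are known [16]. We need a version with norm control.

**Lemma 1.** *There are $q=O(h^2)$ integer butterfly factors with $S=S_q\cdots S_1$ and $\prod_t\max(1,\|S_t\|)\le32U^2$.*

The main obstacle is the diagonal operators. They treat each of the $ab$ cells differently, whereas left multiplication treats all columns alike. In general they need $b$ Kronecker terms. We avoid this by composing short sums instead of taking one long sum.

Call a map $X\mapsto LXR+L'XR'$ a *step*. The next lemma uses a progression-free set to place many independent scalar products inside one matrix product. This device comes from [17, 18].

**Lemma 2.** *There are $\mu\le a\,e^{O(\sqrt{\log s})}$, $\ell=O(\log^3s)$ and steps $\Phi_1,\dots,\Phi_{\ell-1}$ on $\mathbb R^{\mu\times b}$ such that*
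$$I-\Phi_{\ell-1}\circ\cdots\circ\Phi_1=M\oplus I.$$
*The coefficient matrices of the steps are integral and have norm $U^{O(1)}$. Every composition of consecutive steps has norm $U^{O(1)}$.*

Next we fold all the steps into one equation by adding a clock index, in the spirit of [19].

**Lemma 3.** *There is an invertible operator $\mathcal M(Z)=\sum_{i=1}^4P_iZQ_i$ on $\mathbb R^{\ell\mu\times\ell b}$, with integer coefficients and $\|P_i\|,\|Q_i\|,\|\mathcal M^{-1}\|\le U^{O(1)}$, such that*
$$J^*\mathcal M^{-1}J=M^{-1},\qquad \big|\log|\det\mathcal M|-\log|\det M|-\gamma_0\big|\le\frac1{8U}.$$
*Here $J$ places a vector in $N$ designated cells, and $\gamma_0$ is an explicit number.*

It remains to pass from four arbitrary terms to three positive semidefinite ones. Let $W=(W_{ij})_{i,j=0}^4$ be a block matrix with blocks in $\mathbb R^{\ell\mu\times\ell b}$. Define
$$F_1=\begin{pmatrix}I&P_1&P_2&P_3&P_4\end{pmatrix},\qquad 
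F_2=\begin{pmatrix}0&I&-I&0&0\\0&0&I&-I&0\\0&0&0&I&-I\end{pmatrix}.$$
Let $G_1$ be the block column with entries $I,I,I,I,I$, and $G_2$ the block column with entries $0,Q_1,Q_2,Q_3,Q_4$. For a power of two $\Lambda\ge1$, put
$$F=\begin{pmatrix}\Lambda F_1\\ \Lambda^{-1}F_2\end{pmatrix},\qquad G=\begin{pmatrix}\Lambda G_1&\Lambda^{-1}G_2\end{pmatrix},$$
$$\Omega_1=\operatorname{diag}(\Lambda^{2i}I_{\ell\mu})_{i=0}^4,\qquad\Omega_2=\operatorname{diag}(\Lambda^{2j}I_{\ell b})_{j=0}^4.$$

The actual Gram matrix $\mathcal H$ has three Kronecker terms. It is defined by
$$\langle W,\mathcal HW\rangle=\|FWG\|_F^2+\|\Lambda^{-1}\Omega_1^{-1}W\Omega_2\|_F^2+\|\Lambda^{-1}\Omega_1W\Omega_2^{-1}\|_F^2.\tag{2}$$
The ideal Gram matrix is $\mathcal C^*\mathcal C$, where $\mathcal C$ collects the residuals in (2) whose weights do not vanish as $\Lambda\to\infty$:
$$\mathcal C(W)=\Big((\Lambda^{2|i-j|-1}W_{ij})_{i\ne j},\ F_2WG_1,\ F_1WG_2,\ \Lambda^2F_1WG_1\Big).\tag{3}$$
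The output has $20+3+1+1=25$ blocks, so $\mathcal C$ is square. The next two lemmas give the positivity of the ideal Gram matrix and the stability of the actual one.

**Lemma 4.** *The operator $\mathcal C$ is invertible, and $\|\mathcal C^{-1}\|\le U^{O(1)}$ uniformly in $\Lambda$. The ratio $|\det\mathcal C|/|\det\mathcal M|$ is an explicit power of $\Lambda$. If $\mathcal C(W)=(0,0,Y,0)$, then $W_{11}=\mathcal M^{-1}Y$.*

**Lemma 5.** *We have $0\preceq\mathcal H-\mathcal C^*\mathcal C\preceq\Lambda^{-2}U^{O(1)}I$.*

These lemmas lead to our main result, which is unconditional.

**Theorem 1.** *Given $M,s,U,a,b$, one can construct a matrix $K$ of the form (1) with $A_2,B_2$ diagonal and*
$$n_1\le a\,e^{O(\sqrt{\log s})},\qquad n_2=O(b\log^3s),$$
*together with matrices $E_{\rm in},E_{\rm out}$ having $O(N)$ nonzero entries and an explicit number $\gamma$, such that*
$$\|E_{\rm out}K^{-1}E_{\rm in}-M^{-1}\|\le\frac1U,\qquad\big|\log\det K-2\log|\det M|-\gamma\big|\le\frac1U.$$
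*All matrix entries are dyadic rationals with $O(\log U)$ bits. The four factors, $E_{\rm in}$ and $E_{\rm out}$ are computed at cost $n_1^{\omega+o(1)}(\log U)^{O(1)}$.*

**Proof Sketch.** For large $\Lambda$, the last two terms of (2) force $W$ to be nearly block diagonal. The residual $F_2WG_1$ then forces $W_{11}\approx\dots\approx W_{44}$, so that $F_1WG_2\approx\mathcal M(W_{11})$. The product form of the first term creates two unwanted residuals. One is absorbed by the free block $W_{00}$, and the other has negligible weight. Finally, a diagonal change of variables turns the third term into the identity.

**Corollary 1.** *If Solve has exponent $\tau\ge\omega$, then the sparse systems of Hypothesis 1 can be solved at cost $s^{\tau/2+o(1)}(\log U)^{O(1)}$. Under Hypothesis 1, Solve has no exponent below $4$.*

In particular, extending the cubic two-term method to (1) would solve every polynomially conditioned sparse system at cost $s^{3/2+o(1)}$.

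**Corollary 2.** *If LogDet has exponent $\tau\ge\omega$, then for every fixed $k\ge3$, directed $k$-cycles can be detected at cost $m^{\tau/2+o(1)}$. Under Hypothesis 2, LogDet has no exponent below $4$.*

**Remark 1.** In Theorem 1, the matrix $A_2\otimes B_2+I$ is diagonal and constant on each part of a $5\times5$ partition of the grid. Both corollaries therefore hold for a single separable kernel with heteroscedastic noise. They also hold for a single separable kernel with constant noise, observed on a union of five rectangles (Section 7.6).

**Remark 2.** The grid need not be square. If $n_2=n_1^\theta$ with $(\omega-2)/2<\theta\le1$, the construction is still subquadratic in $s$. It then gives the barrier $(n_1n_2)^{2-o(1)}$.

## 4. Upper Bound Analysis

We now show that the exponent $4$ is close to the truth. Multiplying $K$ by $n$ vectors at once is a rectangular matrix product, and this makes the block Lanczos method efficient. Block Krylov methods have been combined with fast matrix multiplication before [20, 13].

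**Lemma 6.** *Let $K$ be positive definite of order $n^2$. Draw the diagonal entries of a diagonal matrix $D$ and the entries of $V\in\mathbb R^{n^2\times n}$ independently and uniformly from $\{1,\dots,6n^3\}$. Put $\bar K=DKD$. With probability at least $2/3$, the matrix $(V,\bar KV,\dots,\bar K^{n-1}V)$ is invertible.*

**Theorem 2.** *Let $K$ be a positive definite sum of a fixed number of Kronecker products with factors of order $n$. With probability at least $2/3$, one can compute $K^{-1}y$ and $\det K$ exactly in*
$$n^{1+\omega_2+o(1)}=O(n^{4.251})$$
*arithmetic operations.*

Under the respective hypotheses, the optimal arithmetic exponents of Solve and LogDet thus lie in $[4,\,4.251]$. They equal $4$ if $\omega=2$.

## 5. Natural Gradient for Branch–Trunk Networks

Consider the architecture of [6] with linear branch and trunk nets,
$$g(u)(y)=\sum_{r=1}^m(\tilde w_r^Tu)(w_r^Ty),$$
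trained with the squared loss on all pairs $(u_i,y_j)$. Let $X_u,X_y,W_b,W_t$ be the matrices with rows $u_i,y_j,\tilde w_r,w_r$, respectively. Let $\mathcal J$ be the Jacobian of the predictions with respect to the weights. The gradient in $w_r$ is $(\tilde w_r^Tu)y$, and the gradient in $\tilde w_r$ is $(w_r^Ty)u$. Hence
$$\mathcal J\mathcal J^T=(X_uW_b^TW_bX_u^T)\otimes(X_yX_y^T)+(X_uX_u^T)\otimes(X_yW_t^TW_tX_y^T).\tag{4}$$

For a residual vector $\rho$, the damped natural gradient step, or Levenberg–Marquardt step, is
$$v=-\mathcal J^T(\mathcal J\mathcal J^T+I)^{-1}\rho.$$
Without damping, the system has two terms and the direct method applies. Damping changes the complexity.

**Theorem 3.** *Suppose that $v$ can be computed to error $\|\rho\|/U$ with exponent $\tau\ge\omega$, for networks whose width, input dimensions and two sample sizes are $O(n)$. Then the sparse systems of Hypothesis 1 can be solved at cost $s^{\tau/2+o(1)}(\log U)^{O(1)}$.*

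## 6. Conclusion and Future Work

Three positive semidefinite Kronecker terms can simulate any sparse linear system with almost as many nonzero entries as the grid has points. Under Hypotheses 1 and 2, the cubic methods for two terms therefore do not extend to three.

The lower bounds are conditional, and the hard instances have polynomially large condition number. They do not limit conjugate gradients on well-conditioned problems. Theorem 2 concerns exact arithmetic, and we make no claim about its numerical stability. It remains open to close the gap between $4$ and $4.251$ without assuming $\omega=2$. It is also open whether hardness persists for the infinite-width ReLU kernel of [6], whose four factors cannot be chosen independently.

# Appendix

## 7. Proof of Lower Bound Analysis

### 7.1 Proof of Lemma 1

The matrix $S$ has $s'\le2s\le ab/2$ nonzero entries, each of absolute value at most $2U$. Number them $e=1,\dots,s'$. Let entry $e$ have row $r(e)$, column $c(e)$ and value $w_e$. For $e\le s'$, define
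$$(C_cx)_e=x_{c(e)},\qquad (C_rx)_e=x_{r(e)},$$
and set the remaining coordinates, and the remaining $w_e$, to zero. Then
$$S=C_r^T\operatorname{diag}(w)\,C_c.$$

We factor $C_c$. Let $m_j$ be the number of indices $e$ with $c(e)=j$. First apply the diagonal $0/1$ matrix that clears every cell $j$ with $m_j=0$. Then perform $h$ rounds, so that after round $t$ the coordinate $x_j$ occupies $\min(2^t,m_j)$ cells.

At most $s'\le ab/2$ cells are ever occupied. In each round we can therefore permute the cells so that every cell to be copied is paired with a free cell along the first bit. We then apply the butterfly factor that equals $\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$ on these pairs and the identity elsewhere. Its norm is at most $\sqrt2$. A final permutation puts the copies in their required positions.

By Lemma 7, each permutation is a product of $2h-1$ butterfly factors of norm one. The same construction applies to $C_r$, and the transpose of a butterfly factor is a butterfly factor. In total there are $O(h^2)$ factors, and
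$$\prod_t\max(1,\|S_t\|)\le(\sqrt2)^{2h}\cdot2U=2abU\le32U^2.\qquad\square$$

### 7.2 Proof of Lemma 2

By Lemma 8, there is a progression-free set
$$\Sigma=\{\alpha_i,\alpha_i':0\le i<a\}\subset\{0,\dots,\nu-1\}$$
of size $2a$, with $\nu\le a\,e^{O(\sqrt{\log s})}$. Put $\mu=2\nu$. Index rows by $\mathbb Z_\mu$ and columns by $0,\dots,b-1$. A sum of two elements of $\Sigma$ is smaller than $\mu$. Hence, for $\alpha,\beta,\zeta\in\Sigma$,
$$\beta+\zeta\equiv2\alpha\pmod\mu\quad\Longrightarrow\quad\alpha=\beta=\zeta.\tag{5}$$

Let $\iota:\mathbb R^{a\times b}\to\mathbb R^{\mu\times b}$ append zero rows. Fix a factor $S_t=D+\Pi D'$. Write $D(i,j)$ and $D'(i,j)$ for the multipliers of cell $(i,j)$. They are entries of $S_t$, so they are bounded by $\|S_t\|$. We compute $\iota S_t\iota^*X$ in five stages.

*Stage 1.* For each $i<a$, copy row $i$ to rows $\alpha_i$ and $\alpha'_i$, and set all other rows to zero. This is a left multiplication of norm $\sqrt2$.

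*Stage 2.* Shift column $j$ cyclically down by $j$ positions, for every $j$. To do so, let $T$ be the cyclic shift of rows. Let $E_p$ be the diagonal projection onto the columns whose $p$-th binary digit is $1$. Compose the steps
$$X\mapsto X(I-E_p)+T^{2^p}XE_p,\qquad 0\le p<\log_2b.$$
Each step permutes the entries of $X$ and so has norm one. Afterwards, column $j$ is supported on the rows $\Sigma+j$.

*Stage 3.* Multiply on the left by the matrix $\Theta$ with
$$\Theta(2\alpha_i+j,\ \alpha_i+j)=D(i,j),\qquad\Theta(2\alpha'_i+j,\ \alpha'_i+j)=D'(i,j),$$
and all other entries zero. This is well defined, because the pair $(2\alpha+j,\alpha+j)$ determines $\alpha$ and $j$. Also $\|\Theta\|\le\mu\|S_t\|$.

Consider entry $(2\alpha+j,\,j)$ of the product, where $\alpha\in\Sigma$. It involves only the coefficients $\Theta(2\alpha+j,\beta+j)$ with $\beta\in\Sigma$. At a nonzero entry of $\Theta$, the row index minus the column index lies in $\Sigma$. So a nonzero coefficient requires $2\alpha-\beta\equiv\zeta$ for some $\zeta\in\Sigma$, and (5) gives $\beta=\alpha$. Thus the entries $(2\alpha_i+j,\,j)$ and $(2\alpha'_i+j,\,j)$ of the product are
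$$D(i,j)X(i,j)\quad\text{and}\quad D'(i,j)X(i,j),$$
where $X$ is the input to Stage 1.

*Stage 4.* Undo the shifts of Stage 2, using $\log_2b$ steps of norm one.

*Stage 5.* Let $L$ extract the rows $2\alpha_i$, and let $L'$ extract the rows $2\alpha'_i$, in both cases as an $a\times b$ matrix. The permutation $\Pi$ flips either a row bit or a column bit. It therefore has the form $Y\mapsto\Pi_1Y\Pi_2$ with permutation matrices $\Pi_1,\Pi_2$. Apply the step
$$X\mapsto\iota(LX+\Pi_1L'X\Pi_2),$$
which has norm at most $2$.

These $2\log_2b+3$ steps compose to $\iota S_t\iota^*$. Concatenate the groups of steps for $t=1,\dots,q$. Since $\iota^*\iota=I$, we obtain $O(h^3)$ steps that compose to $\iota S\iota^*$. Moreover, $I-\iota S\iota^*=M\oplus I$.

Any run of consecutive steps consists of complete groups and at most two partial groups. A complete group has norm $\|S_t\|$. A partial group has norm at most $3\mu\max(1,\|S_t\|)$. By Lemma 1, the run has norm at most $9\mu^2\cdot32U^2=U^{O(1)}$. $\square$

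### 7.3 Proof of Lemma 3

Write $\Phi_t(X)=L_tXR_t+L'_tXR'_t$. Add the identity step $\Phi_0$, in which $L_0,R_0$ are identity matrices and $L'_0,R'_0$ are zero.

View $Z$ as a block matrix $(Z_{tu})_{t,u=0}^{\ell-1}$ with blocks in $\mathbb R^{\mu\times b}$, and read the indices $t-1$ and $u-1$ modulo $\ell$. Let $\mathbf L$ have $L_t$ in block $(t,t-1)$, and let $\mathbf R$ have $R_u$ in block $(u-1,u)$. All their other blocks are zero. Define $\mathbf L'$ and $\mathbf R'$ in the same way. The operator $\mathcal T(Z)=\mathbf LZ\mathbf R+\mathbf L'Z\mathbf R'$ satisfies
$$\mathcal T(Z)_{tu}=L_tZ_{t-1,u-1}R_u+L'_tZ_{t-1,u-1}R'_u,\qquad\|\mathcal T\|\le U^{O(1)}.$$

Let $\Delta_1=\operatorname{diag}(tI_\mu)_t$, $\Delta_2=\operatorname{diag}(uI_b)_u$ and $d=\ell^2\mu b$. Take $\Gamma=U^C$, with a universal integer $C$ large enough that $\Gamma-1\ge16dU\max(1,\|\mathcal T\|)$. Define
$$\mathcal M(Z)=(I+\Gamma\Delta_1)Z-\Gamma Z\Delta_2-\mathcal T(Z).$$
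This operator has four terms, with integer coefficients of norm $U^{O(1)}$. It preserves the space of block diagonal matrices and its orthogonal complement. We treat the two spaces separately.

*Diagonal blocks.* Here the equation $\mathcal M(Z)=Y$ reads
$$Z_{tt}=\Phi_t(Z_{t-1,t-1})+Y_{tt},\qquad t=0,\dots,\ell-1.$$
Eliminating $Z_{11},\dots,Z_{\ell-1,\ell-1}$ and using Lemma 2 gives
$$(M\oplus I)Z_{00}=Y_{00}+\sum_{u=1}^{\ell-1}\Phi_{\ell-1}\circ\cdots\circ\Phi_{u+1}(Y_{uu}).\tag{6}$$
The other blocks follow by forward substitution. All compositions that occur have norm $U^{O(1)}$, so the inverse on this space has norm $U^{O(1)}$. The eliminated system is unit block triangular, and its Schur complement is $M\oplus I$. The determinant on this space is therefore $\det M$.

Let $J$ place a vector in the first $N$ cells of block $(0,0)$. Then (6) gives $J^*\mathcal M^{-1}J=M^{-1}$.

*Off-diagonal blocks.* Here $\mathcal M=\mathcal D-\mathcal T$, where $\mathcal D$ multiplies block $(t,u)$ by $1+\Gamma(t-u)$. These multipliers have absolute value at least $\Gamma-1$, so
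$$\|\mathcal D^{-1}\mathcal T\|\le\frac1{16dU}.$$
Hence the inverse on this space has norm at most $2$. Every singular value of $I-\mathcal D^{-1}\mathcal T$ lies within $1/(16dU)$ of $1$, and there are at most $d$ of them. Thus
$$\big|\log|\det(I-\mathcal D^{-1}\mathcal T)|\big|\le\frac1{8U}.$$
The lemma follows with $\gamma_0=\mu b\sum_{t\ne u}\log|1+\Gamma(t-u)|$. $\square$

### 7.4 Proof of Lemma 4

Write $\mathcal C=\mathcal W\mathcal C_1$, where $\mathcal C_1$ is the operator (3) with $\Lambda=1$. The operator $\mathcal W$ is diagonal, and its entries are nonnegative powers of $\Lambda$.

Use the following four groups of variables, in this order:

1. the off-diagonal blocks of $W$;
2. the differences $W_{ii}-W_{i+1,i+1}$ for $i=1,2,3$;
3. the block $W_{11}$;
4. the block $W_{00}$.

This change of variables has determinant $\pm1$. It and its inverse have norm $O(1)$. Up to terms that are linear in the off-diagonal blocks, we have
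$$F_2WG_1=(W_{ii}-W_{i+1,i+1})_{i=1}^3,$$
$$F_1WG_2=\mathcal M(W_{11})+\sum_{i=2}^4P_i(W_{ii}-W_{11})Q_i,$$
$$F_1WG_1=W_{00}+\sum_{i=1}^4P_iW_{ii}.$$

In these variables, $\mathcal C_1$ is therefore block lower triangular with diagonal blocks $I,I,\mathcal M,I$. Its other blocks have norm $U^{O(1)}$. It follows that
$$|\det\mathcal C_1|=|\det\mathcal M|,\qquad\|\mathcal C^{-1}\|\le\|\mathcal C_1^{-1}\|\le U^{O(1)}.$$
The ratio of determinants in the lemma is $\det\mathcal W$. Finally, if $\mathcal C(W)=(0,0,Y,0)$, then the first two groups of variables vanish, and so $\mathcal M(W_{11})=Y$. $\square$

### 7.5 Proof of Lemma 5

The four blocks of $FWG$ are
$$\Lambda^2F_1WG_1,\qquad F_1WG_2,\qquad F_2WG_1,\qquad\Lambda^{-2}F_2WG_2.$$
The first three appear in (3).

The other two terms of (2) multiply $W_{ij}$ by $\Lambda^{2(j-i)-1}$ and by $\Lambda^{2(i-j)-1}$. For $i\ne j$, the larger multiplier is the one in (3). Every remaining multiplier is at most $\Lambda^{-1}$. Thus
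$$0\le\langle W,\mathcal HW\rangle-\|\mathcal C(W)\|^2\le\big(\Lambda^{-4}\|F_2\|^2\|G_2\|^2+2\Lambda^{-2}\big)\|W\|_F^2.$$
Since $\|F_2\|\le2$ and $\|G_2\|\le U^{O(1)}$, the claim follows. $\square$

### 7.6 Proof of Theorem 1

Let $n_1=5\ell\mu$ and $n_2=5\ell b$. Define the positive diagonal operator $\mathcal S(W)=\Lambda^{-1}\Omega_1W\Omega_2^{-1}$, and set $K=\mathcal S^{-1}\mathcal H\mathcal S^{-1}$. Substituting $W=\Lambda\Omega_1^{-1}X\Omega_2$ in (2) shows that $K$ has the form (1), with
$$A_1=\Lambda^2\Omega_1^{-1}F^TF\Omega_1^{-1},\quad B_1=\Omega_2GG^T\Omega_2,\quad A_2=\Omega_1^{-4},\quad B_2=\Omega_2^4.\tag{7}$$

By Lemmas 4 and 5,
$$\mathcal H=\mathcal C^*(I+\mathcal R)\,\mathcal C,\qquad0\preceq\mathcal R\preceq\Lambda^{-2}U^{O(1)}I.$$
Neither the factor $U^{O(1)}$ here nor the bound on $\|\mathcal C^{-1}\|$ depends on $\Lambda$. We can therefore take $\Lambda=U^{C'}$, with a universal integer $C'$, so that
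$$\|\mathcal C^{-1}\|\,\|\mathcal R\|\le\frac1U,\qquad n_1n_2\|\mathcal R\|\le\frac1{2U}.\tag{8}$$

*The inverse.* For $c\in\mathbb R^N$, let $e(c)=(0,0,Jc,0)$. Define
$$E_{\rm in}c=\mathcal S^{-1}\mathcal C^*e(c),\qquad E_{\rm out}X=J^*[\mathcal S^{-1}X]_{11}=\Lambda J^*X_{11}.$$
Since $K^{-1}=\mathcal S\mathcal H^{-1}\mathcal S$, we have
$$E_{\rm out}K^{-1}E_{\rm in}c=J^*\big[\mathcal C^{-1}(I+\mathcal R)^{-1}e(c)\big]_{11}.$$
By Lemmas 3 and 4, $J^*[\mathcal C^{-1}e(c)]_{11}=M^{-1}c$. Also $\|(I+\mathcal R)^{-1}-I\|\le\|\mathcal R\|$. By (8), the error is at most $\|c\|/U$.

*The determinant.* We have
$$\log\det K=2\log\frac{\det\mathcal W}{\det\mathcal S}+2\log|\det\mathcal M|+\log\det(I+\mathcal R).$$
By (8), the last term lies in $[0,1/(2U)]$. Lemma 3 now gives the claim with
$$\gamma=2\gamma_0+2\log(\det\mathcal W/\det\mathcal S).$$
This is a sum of $O(\ell^2)$ integer multiples of logarithms of integers. It can be evaluated to accuracy $U^{-O(1)}$ at polylogarithmic cost.

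*Size and cost.* Note that $\mathcal C^*e(c)=F_1^T(Jc)G_2^T$. The matrix $Jc$ is supported in clock block $(0,0)$, and $\Phi_0$ is the identity step. So $E_{\rm in}c$ consists of $O(1)$ scaled copies of $c$, and $E_{\rm in}$ has $O(N)$ nonzero entries. The same is clear for $E_{\rm out}$.

Every matrix entry is an integer of size $U^{O(1)}$ divided by a bounded power of $\Lambda$, so it has $O(\log U)$ bits. By Lemmas 7 and 8, the matrices $P_i,Q_i$ can be written down at cost $n_1^{2+o(1)}(\log U)^{O(1)}$. Formula (7) then needs $O(1)$ matrix products of order at most $n_1$. $\square$

For the missing-data claim in Remark 1, restrict $W$ to block diagonal matrices. Delete the second term of (2) and the first component of (3). The proofs of Lemmas 4 and 5 and the argument above apply without further change. The resulting $K$ is the principal submatrix of $A_1\otimes B_1+I$ indexed by the five diagonal blocks.

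### 7.7 Proof of Corollary 1

Let $a=b$ be the least power of two with $a^2\ge4s$. Then $ab\le16s$ and $n_1,n_2\le s^{1/2+o(1)}$. Apply Theorem 1 with the least power of two $U'\ge\max(s,2U)$ in place of $U$.

The norms of $E_{\rm in}$ and $E_{\rm out}$ are $(U')^{O(1)}$. Call Solve on $y=E_{\rm in}c$ with a sufficiently large constant power of $U'$ as its precision parameter. It returns $x$ with
$$\|E_{\rm out}(x-K^{-1}y)\|\le\|c\|/U'.$$
Hence $\|E_{\rm out}x-M^{-1}c\|\le2\|c\|/U'\le\|c\|/U$. Since $\tau\ge\omega$, the total cost is $s^{\tau/2+o(1)}(\log U)^{O(1)}$.

If Solve had an exponent $\tau<4$, then applying this with $\max(\tau,\omega)$ would contradict Hypothesis 1. $\square$

### 7.8 Proof of Corollary 2

We read off cycles from the power series of the log-determinant, as in [10]. Remove isolated vertices, so that the graph has $N\le2m$ vertices. Color the vertices independently and uniformly by $\mathbb Z_k$. Keep only the edges that go from some color $i$ to color $i+1$. A given $k$-cycle survives with probability $k^{1-k}$.

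Let $T$ be the resulting adjacency matrix, and let $\chi$ be the number of surviving $k$-cycles. Then $\operatorname{tr}T^j=0$ for $1\le j<k$, and $\operatorname{tr}T^k=k\chi$. For every $j\ge1$ we have $0\le\operatorname{tr}T^j\le N^j$.

Put $z=8N^{k+1}$ and $M=zI-T$. This matrix has at most $3m$ nonzero entries, with $\|M\|\le2z$ and $\|M^{-1}\|\le1$. Moreover,
$$z^k\big(N\log z-\log\det M\big)=z^k\sum_{j\ge1}\frac{\operatorname{tr}T^j}{jz^j}=\chi+\vartheta,$$
where $0\le\vartheta\le2N^{k+1}/z=1/4$.

Let $U$ be the least power of two that is at least $16z^k$. Theorem 1 and one call to LogDet determine the left side to within $1/8$. This decides whether $\chi=0$.

For fixed $k$ we have $\log U=O(\log m)$, so the cost is $m^{\tau/2+o(1)}$. We repeat over a constant number of colorings and take medians of repeated LogDet calls. This gives success probability at least $2/3$. The last assertion follows as in Corollary 1. $\square$

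## 8. Proof of Upper Bound Analysis

### 8.1 Proof of Lemma 6

The determinant of $(V,\bar KV,\dots,\bar K^{n-1}V)$ is a polynomial of degree at most $2n^3$ in the entries of $D$ and $V$. By Lemma 9, it suffices to show that this polynomial is nonzero.

Take $D=\operatorname{diag}(\epsilon^i)_{i=1}^{n^2}$ with $0<\epsilon<1$. Since
$$\lambda_{\min}(K)D^2\preceq\bar K\preceq\lambda_{\max}(K)D^2,$$
the $i$-th largest eigenvalue of $\bar K$ lies in $[\lambda_{\min}(K)\epsilon^{2i},\ \lambda_{\max}(K)\epsilon^{2i}]$. For small $\epsilon$ these intervals are disjoint, so the eigenvalues are distinct.

Split an eigenbasis into $n$ groups of $n$ vectors. Let the $i$-th column $v_i$ of $V$ be the sum of the $i$-th group. By the Vandermonde determinant, the vectors $v_i,\bar Kv_i,\dots,\bar K^{n-1}v_i$ have the same span as that group. Hence the matrix is invertible for this choice of $D$ and $V$. $\square$

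### 8.2 Proof of Theorem 2

Draw $D$ and $V$ as in Lemma 6, and assume its conclusion holds. Set $V_0=V$. For $j=0,\dots,n-2$, define
$$V_{j+1}=\bar KV_j-\sum_{i=\max(0,j-1)}^{j}V_i(V_i^TV_i)^{-1}V_i^T\bar KV_j.$$
The matrix $(V_0,\dots,V_j)$ equals $(V,\bar KV,\dots,\bar K^jV)$ times a unit block triangular matrix. Thus all the inverses exist, and $\mathbf V=(V_0,\dots,V_{n-1})$ is invertible.

We show by induction that the blocks are mutually orthogonal. Suppose this holds for $V_0,\dots,V_j$. For $i\le j-2$, the columns of $\bar KV_i$ lie in the span of $V_0,\dots,V_{j-1}$. Hence $V_i^T\bar KV_j=0$, and so $V_i^TV_{j+1}=0$. For $i\in\{j-1,j\}$, orthogonality holds by construction.

The same identity shows that $\mathbf T=\mathbf V^T\bar K\mathbf V$ is block tridiagonal. It is positive definite, and
$$K^{-1}y=D\,\mathbf V\mathbf T^{-1}\mathbf V^TDy,\qquad\det K=\frac{\det\mathbf T}{(\det D)^2\prod_j\det(V_j^TV_j)}.$$

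To compute $(A\otimes B)V_j$, view the $n$ columns of $V_j$ as $n\times n$ matrices. Multiplying all of them by $A$ on the left is one product with dimensions $n,n,n^2$. So is multiplying all of them by $B^T$ on the right. Applying $D$ costs $O(n^3)$. The rest of the iteration needs $O(1)$ further products of this shape and $O(n^3)$ other operations. The $n$ iterations therefore cost $n^{1+\omega_2+o(1)}$, including the nonzero blocks of $\mathbf T$.

Block elimination on $\mathbf T$ costs $O(n^4)$, and its pivots are invertible because $\mathbf T$ is positive definite. The remaining determinants and matrix-vector products also cost $O(n^4)$. Since $\omega_2\ge3$, the theorem follows. $\square$

## 9. Proof of Theorem 3

Take the instance (7) with the parameters of Section 7.7. For a small power of two $\xi$, set
$$X_u=\Omega_1^{-2},\qquad W_b=\Lambda F\Omega_1,$$
$$X_y=\begin{pmatrix}\Omega_2G&\xi I\end{pmatrix},\qquad W_t=\begin{pmatrix}0&\xi^{-1}\Omega_2^2\end{pmatrix}.$$
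Append zero rows so that $W_b$ and $W_t$ have equally many rows. All dimensions are $O(n)$, with $n=s^{1/2+o(1)}$.

We have $W_bX_u^T=\Lambda F\Omega_1^{-1}$ and $W_tX_y^T=\Omega_2^2$. So (4) gives
$$K':=\mathcal J\mathcal J^T+I=A_1\otimes(B_1+\xi^2I)+A_2\otimes B_2+I=K+\xi^2A_1\otimes I.$$
Since $K,K'\succeq I$, it follows that $\|K'^{-1}-K^{-1}\|\le\xi^2\|A_1\|$.

Choose the labels so that the residual is $\rho=E_{\rm in}c$. The exact step $v$ satisfies
$$\rho+\mathcal Jv=(K'-\mathcal J\mathcal J^T)K'^{-1}\rho=K'^{-1}\rho.$$
Hence an approximate step $\hat v$ gives
$$\|\rho+\mathcal J\hat v-K^{-1}\rho\|\le\xi^2\|A_1\|\,\|\rho\|+\|\mathcal J\|\,\|\hat v-v\|.$$

First choose $\xi$, and then the accuracy of $\hat v$, to be sufficiently small inverse powers of $U'$. The right side then meets the accuracy needed in Section 7.7, and all inputs have $O(\log U')$ bits. Computing the labels and $\mathcal J\hat v$ takes $O(1)$ matrix products of order $O(n)$. The argument of Section 7.7 completes the proof. $\square$

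## 10. Auxiliary Lemmas

**Lemma 7 (Beneš [21], Waksman [22]).** *Every permutation matrix indexed by $\{0,1\}^h$ is a product of $2h-1$ permutation matrices that are butterfly factors. They can be found at cost $2^hh^{O(1)}$.*

**Lemma 8 (Behrend [23]).** *For every $k\ge2$ there are $\nu\le k\,e^{O(\sqrt{\log k})}$ and a set of $k$ integers in $\{0,\dots,\nu-1\}$ in which $\beta+\zeta=2\alpha$ only when $\alpha=\beta=\zeta$. Enumerating the digit vectors in Behrend's construction finds such a set at cost $\nu^{1+o(1)}$.*

**Lemma 9 (Schwartz–Zippel).** *Evaluate a nonzero polynomial of total degree at most $d$ at independent uniform elements of a finite set of size $r$. It vanishes with probability at most $d/r$.*
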